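# Order-Optimal Locally Private Quantile and CDF Estimation with Limited Adaptivity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of a quantile, and of the whole cumulative distribution function (CDF), of a distribution on $\{1,\dots,B\}$ under $\varepsilon$-local differential privacy with $\varepsilon\le1$. For non-interactive protocols, the known bounds on the number of users leave a gap between $\log^2B$ and $\log^3B$. We close this gap and determine the sample complexity of both tasks for every fixed number of rounds. With $r$ rounds, accuracy $\alpha$ and failure probability $\delta$, estimating the median takes

$$
\Theta_r\left(\frac{\log B+(\log B)^{2/(2r-1)}\log(1/\delta)}{\varepsilon^2\alpha^2}\right)
$$

users. At constant confidence, one round therefore costs $\log^2B$, and two rounds already match the fully sequential rate $\log B$. At failure probability $1/B$, matching that rate requires $\Omega(\log\log B)$ rounds. For the CDF in the supremum norm at constant confidence, the corresponding factors are $\ell\log^2B$ with one round and $\log B+\ell^3$ with two or more, where $\ell=\log\min\{B,1/\alpha\}$. Our protocols use one bit per user. We also obtain tight non-interactive bounds for (i) proper agnostic learning of thresholds, (ii) multivariate CDFs in fixed dimension, and (iii) 1-bit estimation without privacy.

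## 1 Introduction

Quantiles and distribution functions are among the most widely used summaries of data, and estimating them is closely tied to learning threshold classifiers. When the data are sensitive, they are often collected under local differential privacy (LDP), in which each user randomizes their value before sending it. Every round of such a collection requires the learner to contact many devices and wait for their replies, so protocols with few rounds are much easier to deploy. This leads to the following question:

> *How many users are needed to estimate a quantile or a CDF under local privacy when only $r$ rounds of interaction are available?*

Earlier work has concentrated on the two extremes. When each query may depend on all previous replies, Aamand et al. (2025) showed that $\Theta(\log B/(\varepsilon^2\alpha^2))$ users are necessary and sufficient for the median. With no interaction, tree-based protocols use $O(\log^3B/(\varepsilon^2\alpha^2))$ users (Cormode et al., 2019), while the lower bounds grow only as $\log^2B$ (Edmonds et al., 2020; Aamand et al., 2025). To our knowledge, the non-interactive rate has remained open, as has the rate for every other fixed number of rounds.

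In this paper, we give matching upper and lower bounds for all fixed $r$, jointly in the domain size, accuracy, confidence and privacy level.

### 1.1 Problem Setup

**Distributional assumptions.** Each of $n$ users holds an independent sample from an unknown distribution $P$ on $[B]=\{1,\dots,B\}$. We write $F(x)=P([1,x])$, with $F(0)=0$. Nothing else is assumed about $P$.

**Communication protocol.** A randomizer is a channel $Q$ from the data domain to a countable set of messages. It is $\varepsilon$-LDP if $Q(y\mid x)\le e^\varepsilon Q(y\mid x')$ for all $x,x',y$.

**Definition 1 ($r$-round protocol).** In each of $r$ rounds, the learner selects some users who have not yet spoken and assigns an $\varepsilon$-LDP randomizer to each. These users then send their randomized values. The number of selected users and their randomizers may depend on public randomness and on the messages of earlier rounds. At most $n$ users speak in total. A protocol with $r=1$ is *non-interactive*.

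**Learner's goal.** We use the following standard notions of accuracy.

**Definition 2 (Accuracy).** A point $x\in[B]$ is an *$\alpha$-accurate $q$-quantile* if

$$
F(x-1)\le q+\alpha\qquad\text{and}\qquad F(x)\ge q-\alpha .
$$

A function $\hat F$ is an *$\alpha$-accurate CDF* if $\max_x|\hat F(x)-F(x)|\le\alpha$. A protocol for either task is *$(\alpha,\delta)$-PAC* if, for every $P$, its output is $\alpha$-accurate with probability at least $1-\delta$.

**Notation.** We assume throughout that $B\ge9$, $\varepsilon\in(0,1]$, $\alpha\in(0,1/100]$ and $\delta\in(0,1/8]$. We set

$$
L=\lceil\log_2B\rceil,\qquad \ell=\log\min\{B,1/\alpha\},\qquad \lambda=\log(1/\delta),\qquad \kappa_r=L^{2/(2r-1)} .
$$

For a signed measure $\mu$ and a function $f$, we write $\mu f=\sum_x\mu(x)f(x)$. Logarithms without a base are natural. Constants in asymptotic notation are absolute unless a subscript indicates a dependence.

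### 1.2 Summary of Contributions

The table gives the optimal number of users, multiplied by $\varepsilon^2\alpha^2$, up to factors depending only on $r$.

| Rounds | Median | CDF |
|---|---|---|
| $1$ | $L^2\lambda$ | $L^2(\ell+\lambda)$ |
| $2$ | $L+L^{2/3}\lambda$ | $L+\ell^3+(L^{2/3}+\ell^2)\lambda$ |
| $r$ | $L+\kappa_r\lambda$ | $L+(\kappa_r+\ell^2)(\ell+\lambda)$ |

- **Non-interactive rates.** At constant confidence, the exponent of $\log B$ is $2$ for a single quantile. For the CDF, the rate moves from $\log^2B$ to $\log^3B$ as $\alpha$ decreases from a constant to $1/B$.
- **An order-optimal two-round protocol.** Two rounds attain the fully sequential rate for a quantile whenever $\delta\ge\exp(-L^{1/3})$.
- **A trade-off between rounds and confidence.** The coefficient of $\log(1/\delta)$ for the median is of order $L^{2/(2r-1)}$, so each additional round helps at high confidence.
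- **A lower bound under unlimited interaction.** Estimating the CDF requires $\Omega(\ell^2(\ell+\lambda)/(\varepsilon^2\alpha^2))$ users regardless of $r$. In particular, the $\log^3B$ rate of tree-based protocols is optimal when $\alpha\le B^{-\Omega(1)}$.
- **Extensions.** Section 4 treats agnostic learning of thresholds, multivariate CDFs and 1-bit communication.

### 1.3 Related Work

**Locally private quantiles and threshold queries.** Private binary search appears in Gaboardi et al. (2019). Aamand et al. (2025) obtain the optimal sequential rate using the noisy binary search of Gretta and Price (2024). They also prove a non-interactive lower bound of $\log^2B/(\varepsilon^2\alpha^2)$ up to factors polylogarithmic in $1/\alpha$.

Non-interactive protocols (Smith et al., 2017; Cormode et al., 2019) adapt the tree mechanism of Dwork et al. (2010) and Chan et al. (2011). Edmonds et al. (2020, 2022) characterize non-interactive query release and agnostic learning through an approximate factorization norm. That characterization loses a logarithm of the number of queries, which for thresholds is the factor $\log B$ at issue here.

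**The role of interaction.** Separations between interactive and non-interactive local protocols go back to Kasiviswanathan et al. (2011); see also Joseph et al. (2019). Our lower bound for $r$ rounds uses nested random blocks of digits, a device familiar from round elimination for predecessor search (Miltersen et al., 1998).

**Frequency oracles and prefix trees.** We use the random-sign frequency oracle and the exploration of heavy prefixes from work on private heavy hitters (Bassily and Smith, 2015; Bassily et al., 2017; Wang et al., 2021). Finding quantiles by descending a tree of dyadic estimates is standard in streaming (Gilbert et al., 2002). Our analysis shows that only two fixed paths of the tree need to be accurate, and combines this with repeated coarsening of the domain.

**Multiscale lower bounds.** Lau and Scarlett (2026) prove a lower bound for 1-bit mean estimation by spreading a perturbation evenly over logarithmically many geometric scales, so that no query detects much of it. Our hard instances use this technique, with the scales centered at a random location. The cancellation between scales comes from a cyclic transform of ternary martingales, a classical analogue of the Hilbert transform (see Janson, 1977). Our bound on the information in one message is of the type established by Duchi et al. (2018).

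## 2 Estimator and Upper Bound

The estimator maintains a partition of $[B]$ into intervals, which we call cells. Each of the first $r-1$ rounds merges cells whose internal structure is irrelevant, dividing the logarithm of the number of cells by roughly $\kappa_r$. The last round solves the problem on the remaining cells.

### 2.1 Description of the Estimator

We use two non-interactive subroutines.

**Frequency oracle.** Fix a partition of the domain and a group of $N$ users. User $i$ receives independent uniform public signs $\sigma_i(I)$, one for each part $I$. The user sends the sign of the part containing their sample, flipped with probability $1/(1+e^\varepsilon)$. This one-bit message $Y_i$ is $\varepsilon$-LDP. The estimate of $P(I)$ is

$$
\hat P(I)=\frac{e^\varepsilon+1}{e^\varepsilon-1}\cdot\frac1N\sum_{i=1}^N\sigma_i(I)Y_i .
$$

**Tree search.** Consider an ordered domain $[D]$, and let $d=\max\{1,\lceil\log_2D\rceil\}$. Pad the domain with points of zero mass so that it forms the leaves of a binary tree of depth $d$. Run a frequency oracle at each depth $1,\dots,d$, using disjoint groups of equal size.

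The *split point* $c$ of an internal node is the last leaf of its left child. The interval $[1,c]$ is the disjoint union of that child and the left siblings of the nodes on the path from the root. Let $\tilde F(c)$ be the sum of their estimated masses.

To answer a level $q$, descend from the root, moving left if $\tilde F(c)\ge q$ or $c\ge D$, and right otherwise. Return the leaf that is reached. The same messages can be used for several levels.

The estimator is as follows. Set $g=\lceil\kappa_r\rceil$. The group sizes are specified in Appendix A.

1. **Initialization.** Partition $[B]$ into single points.

2. **Localization (rounds $1,\dots,r-1$).** View the current cells as an ordered domain $[D]$, with $d$ as above. Place them at the leaves of a tree of depth $g$ and arity $2^b$, where $b=\lceil d/g\rceil$, and discard nodes that contain no cell. In a single round, collect the messages for the following two tasks.

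   - Run a frequency oracle at each depth $1,\dots,g-1$ of this tree.
   - For the quantile task, run tree search with accuracy $\beta=\alpha L$ at levels $q-2\beta$ and $q+2\beta$, obtaining a *window* $[u,v]\subseteq[D]$. Use $u=1$ if $q-2\beta\le0$, and $v=D$ if $q+2\beta\ge1$. For the CDF task, the window is $[D]$.

   Declare the root *expanded*. A child of an expanded node is itself expanded if it is not a leaf, meets the window, and has estimated mass greater than $3\alpha/8$. The unexpanded children of expanded nodes are the new cells.

3. **Refinement (round $r$).** Run tree search on the final cells.

   - For the quantile task, use accuracy $\alpha/2$ at level $q$, and output the right endpoint of the returned cell.
   - For the CDF task, use accuracy $\beta=\alpha/4$ at the levels $k\beta$ for $1\le k\le1/\beta$. If $x_k$ is the right endpoint of the $k$-th returned cell, output $\hat F(x)=\max(\{0\}\cup\{k\beta:x_k\le x\})$.

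### 2.2 Upper Bound

The following guarantee is proved in Appendix A.

**Theorem 3.** For every $r\ge1$ and $q\in[0,1]$, the estimator above is an $r$-round $\varepsilon$-LDP protocol with one-bit messages. It is $(\alpha,\delta)$-PAC for the $q$-quantile with

$$
n=O_r\left(\frac{L+\kappa_r\lambda}{\varepsilon^2\alpha^2}\right),
$$

and for the CDF with

$$
n=O_r\left(\frac{L+(\kappa_r+\ell^2)(\ell+\lambda)}{\varepsilon^2\alpha^2}\right).
$$

**Remark 4 (Origin of the exponent).** In units of $\lambda/(\varepsilon^2\alpha^2)$, a localization round pays $g$ to divide the logarithm of the domain size by $g$. The last round pays the square of what remains. Balancing $g$ against $(L/g^{r-1})^2$ gives $g=\kappa_r$.

## 3 Lower Bounds and Adaptivity Gap

We now show that Theorem 3 is order-optimal for every fixed $r$. The lower bounds allow arbitrary randomizers and message lengths, and their constants do not depend on $r$. The proofs are in Appendix B.

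**Theorem 5 (Matching Lower Bound).** Let $r\ge1$ and $q\in[10\alpha,1-10\alpha]$. Every $r$-round $\varepsilon$-LDP protocol that is $(\alpha,\delta)$-PAC for the $q$-quantile has

$$
n=\Omega\left(\frac{L+\kappa_r\lambda}{\varepsilon^2\alpha^2}\right).
$$

Every such protocol for the CDF has

$$
n=\Omega\left(\frac{L+(\kappa_r+\ell^2)(\ell+\lambda)}{\varepsilon^2\alpha^2}\right).
$$

Substituting $\delta=1/8$ and $\delta=1/B$ into the two theorems gives the following.

**Corollary 6 (Adaptivity Gap).** For the median with $\delta=1/8$, the optimal value of $n\varepsilon^2\alpha^2$ is $\Theta(L^2)$ with one round and $\Theta(L)$ with any larger number of rounds. With $\delta=1/B$, it is $\Theta_r(L^{(2r+1)/(2r-1)})$, and attaining $O(L)$ requires $r=\Omega(\log\log B)$.

We briefly describe the proof ideas. Choose a random point $t$, and form two distributions that each place mass $1/m$ near $t$ at each of $m$ geometric scales. They are arranged so that their CDFs typically differ by a constant at $t$. A learner who knew $t$ could separate them with a threshold query. For a bounded query chosen independently of $t$, however, the contributions of the scales are orthogonal, and the expected squared difference of its means is $O(1/m^2)$. Taking $m=\Theta(L)$ gives the non-interactive quantile bound.

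For $r$ rounds, we hide these $m$ scales inside $r-1$ nested random ranges of scales, each a fraction $1/m^2$ of the previous one. We compare the real experiment with a hybrid in which each early round sees only the coarse structure above the next range. In the hybrid, the last round is designed with no knowledge of the relevant digits of $t$. Every user contributes $O(\varepsilon^2\alpha^2/m^2)$ to the divergence, and the construction fits in the domain when $m^{2r-1}\lesssim L$.

The term $\ell^3$ needs a different argument, since an interactive learner can concentrate on locations that look suspicious. We choose the perturbations *after* fixing the transcript. Each distribution for which the output is correct then has many nearly as likely neighbors for which it is wrong, and a volume comparison completes the proof.

## 4 Variations and Refinements

This section gives three further results for non-interactive protocols. Their proofs are in Appendix C.

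### 4.1 Agnostic Learning of Thresholds

Suppose that each user holds a labeled example in $[B]\times\{0,1\}$, with the point and the label both private. The learner must output, with probability at least $1-\delta$, a classifier whose error is within $\alpha$ of the best threshold $\mathbf 1\{x>s\}$, $0\le s\le B$. The learner is *proper* if it always outputs a threshold.

**Theorem 7.** Non-interactive $\varepsilon$-LDP proper agnostic learning of thresholds has sample complexity $\Theta(L^2(\ell+\lambda)/(\varepsilon^2\alpha^2))$. Improper learners need $\Omega(L^2\lambda/(\varepsilon^2\alpha^2))$ users.

### 4.2 Multivariate CDF Estimation

For a distribution on $[B]^p$, let $F(x)=P([1,x_1]\times\dots\times[1,x_p])$. An $\alpha$-accurate estimate of $F$ gives the mass of every axis-parallel box to within $2^p\alpha$.

**Theorem 8.** For fixed $p$ and $\alpha\le10^{-p}/4$, non-interactive $\varepsilon$-LDP estimation of the CDF on $[B]^p$ has sample complexity $\Theta_p(L^{2p}(\ell+\lambda)/(\varepsilon^2\alpha^2))$.

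### 4.3 One-Bit Messages Without Privacy

The non-interactive rates are unchanged when privacy is replaced by a communication constraint.

**Theorem 9.** Suppose that each user sends one bit through an arbitrary channel, chosen non-interactively with public randomness. The sample complexity is $\Theta(L^2\lambda/\alpha^2)$ for the median and $\Theta(L^2(\ell+\lambda)/\alpha^2)$ for the CDF.

## 5 Conclusion

We determined the sample complexity of locally private quantile and CDF estimation for every fixed number of rounds. At constant confidence, a second round provides the entire benefit of sequential interaction. At high confidence, further rounds continue to help, through the factor $(\log B)^{2/(2r-1)}$.

The constants in our upper bounds depend on $r$, so the exact rate when $r$ grows with $B$ remains open at high confidence. Other directions include the regime $\varepsilon>1$ and the exact dependence on $\alpha$ for improper learning of thresholds.

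# Appendix

## A Proof of Theorem 3 (Upper Bound)

Each user sends a single randomized-response bit, so the protocol is $\varepsilon$-LDP. We analyze its components in turn.

**Step 1 (Frequency Oracle).** Let $c_\varepsilon=(e^\varepsilon+1)/(e^\varepsilon-1)\le1+2/\varepsilon\le3/\varepsilon$. The signs of different parts are independent, so

$$
\mathbb E[c_\varepsilon\sigma_i(I)Y_i\mid X_i]=\mathbf 1\{X_i\in I\},
$$

where $X_i$ is the sample of user $i$. By Hoeffding's lemma, $\hat P(I)-P(I)$ is centered and sub-Gaussian with variance proxy $9/(\varepsilon^2N)$. In particular,

$$
\Pr\big(|\hat P(I)-P(I)|\ge\tau\big)\le2\exp(-N\varepsilon^2\tau^2/18).\tag{1}
$$

**Step 2 (Tree Search).**

**Lemma 10.** Fix a distribution on $[D]$, a set of $k$ levels in $[0,1]$, an accuracy $\beta>0$ and $\eta\in(0,1)$. With at most

$$
d+\frac{72d^2}{\varepsilon^2\beta^2}\log\frac{4\min\{2k,D\}}{\eta}
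$$

users, tree search returns $\beta$-accurate quantiles at all $k$ levels with probability at least $1-\eta$.

*Proof.* Let $\xi=\log(4\min\{2k,D\}/\eta)\ge1$, and use $N=\lceil72d\xi/(\varepsilon^2\beta^2)\rceil$ users at each depth. Call a leaf *reliable* if $|\tilde F(c)-F(c)|\le\beta$ at the split point $c$ of each of its ancestors.

Fix a leaf. Let $E_j$ be the estimation error for the left child of its ancestor at depth $j-1$. Let $\chi_j=1$ if the path to the leaf turns right at that ancestor, and $\chi_j=0$ otherwise. The error of $\tilde F$ at this ancestor is

$$
\sum_{i<j}\chi_iE_i+E_j .
$$

The $E_j$ come from disjoint groups and are independent. The maximal inequality for sub-Gaussian sums and (1) give

$$
\Pr\Big(\max_j\Big|\sum_{i\le j}\chi_iE_i\Big|\ge\frac\beta2\Big)\le2e^{-\xi},
\qquad
\Pr\Big(\max_j|E_j|\ge\frac\beta2\Big)\le2de^{-d\xi}\le2e^{-\xi}.
$$

A fixed leaf is therefore reliable except with probability $4e^{-\xi}$.

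For a level $q$, the $\beta$-accurate quantiles form the interval $[x_-,x_+]$, where

$$
x_-=\min\{x\in[D]:F(x)\ge q-\beta\},\qquad x_+=\max\{x\in[D]:F(x-1)\le q+\beta\}.
$$

These two leaves depend only on the distribution. Suppose that both are reliable.

- If the output were smaller than $x_-$, the search would have moved left at an ancestor of $x_-$ with split point $c<x_-\le D$. There $F(c)<q-\beta$, so $\tilde F(c)<q$ and the search moves right.
- If the output were larger than $x_+$, the search would have moved right at an ancestor of $x_+$ with $x_+\le c<D$. There $F(c)>q+\beta$, so $\tilde F(c)>q$ and the search moves left.

Both cases are contradictory, so the output is accurate. The $k$ levels involve at most $\min\{2k,D\}$ distinct leaves, and a union bound finishes the proof. ∎

**Step 3 (From Quantiles to a CDF).** Suppose that $x_k$ is a $\beta$-accurate $k\beta$-quantile for each $1\le k\le1/\beta$, and let $\hat F(x)=\max(\{0\}\cup\{k\beta:x_k\le x\})$. Then

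$$
F(x)-2\beta\le\hat F(x)\le F(x)+\beta\qquad\text{for all }x.\tag{2}
$$

For the upper bound, $x_k\le x$ implies $F(x)\ge F(x_k)\ge k\beta-\beta$. The lower bound is trivial if $F(x)\le2\beta$. Otherwise, choose $k$ with $F(x)-2\beta\le k\beta<F(x)-\beta$. Then $F(x_k-1)\le k\beta+\beta<F(x)$, so $x_k\le x$.

**Step 4 (One Localization Round).** Call an interval $[x,x']\subseteq[B]$ *safe* if at least one of the following holds:

- it is a single point;
- its mass is at most $\alpha/2$;
- the task is quantile estimation, and $F(x')<q-\alpha/2$ or $F(x-1)>q+\alpha/2$.

The initial cells are safe. Condition on the earlier rounds, and assume that the current cells are safe. Let $G$ be the CDF of the induced distribution on $[D]$. Set $\eta=\delta/(2r)$ and

$$
H=\begin{cases}26L&\text{for the quantile task},\\ \min\{B,4/\alpha\}&\text{for the CDF task}.\end{cases}
$$

We show that, except with probability $2\eta$, the new cells are safe and number at most $gH2^b$.

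*The window.* For the quantile task, apply Lemma 10 with $\beta=\alpha L$. Since $d\le L$, this uses at most $L+72\log(16/\eta)/(\varepsilon^2\alpha^2)$ users. When the search succeeds, we have $G(u-1)\le q-\beta$ if $u>1$, and $G(v)\ge q+\beta$ if $v<D$. Hence $u\le v$, and every node that misses the window is safe. The window also lies in the deterministic interval

$$
W=\{x\in[D]:G(x)\ge q-3\beta,\ G(x-1)\le q+3\beta\}.
$$

The points of $W$ other than its two endpoints have total mass at most $6\beta$. For the CDF task, let $W=[D]$.

*The expanded nodes.* Let $\mathcal H$ be the set of non-leaf nodes that meet $W$ and have mass greater than $\alpha/4$. This set is deterministic and contains the root. It has at most $H$ nodes at each depth. For the CDF task this is immediate. For the quantile task, at most two nodes at a given depth contain an endpoint of $W$, and at most $6\beta/(\alpha/4)=24L$ others belong to $\mathcal H$.

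The nodes of $\mathcal H$ thus have at most $gH2^b$ children. Use

$$
N=\left\lceil\frac{1152}{\varepsilon^2\alpha^2}\log\frac{2gH2^b}{\eta}\right\rceil
$$

users at each depth. By (1), with probability at least $1-\eta$, every non-leaf child of a node in $\mathcal H$ has estimation error less than $\alpha/8$.

On these events, induction on the depth shows that every expanded node belongs to $\mathcal H$. This gives the bound on the number of new cells. Each new cell is an old cell, or misses the window, or has mass at most $3\alpha/8+\alpha/8$. It is therefore safe.

**Step 5 (Refinement).** Assume that the final cells are safe, and apply Lemma 10 with failure probability $\eta$.

For the quantile task, the returned cell $[x,x']$ satisfies $F(x-1)\le q+\alpha/2$ and $F(x')\ge q-\alpha/2$. Being safe, it is a single point or has mass at most $\alpha/2$. In either case $F(x'-1)\le q+\alpha$, so $x'$ is $\alpha$-accurate.

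For the CDF task, (2) shows that the error is at most $\alpha/2$ at the right endpoint of every cell. Any other point lies in a cell of mass at most $\alpha/2$. At such a point, $\hat F$ takes its value at the preceding right endpoint, or zero if there is none. The error is therefore at most $\alpha$ everywhere.

**Putting It All Together.** The failure probability is at most $2(r-1)\eta+\eta\le\delta$. For $r=1$, Lemma 10 with $d=L$ gives both claimed bounds, since $\kappa_1=L^2$.

Let $r\ge2$, so that $2\le g\le2\kappa_r\le2L^{2/3}$. If $d_i$ is the value of $d$ after $i$ localization rounds, Step 4 gives

$$
d_i\le\frac{d_{i-1}}g+\log_2(gH)+2 .
$$

We let the protocol stop with an arbitrary output if a round produces more than $gH2^b$ cells. This happens only on a failure event, and it makes the bound on the number of users hold surely. Since $L/g^{r-1}\le\sqrt{\kappa_r}$, iterating gives

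$$
d_{r-1}\le\sqrt{\kappa_r}+2\log_2(gH)+4 .
$$

Thus $d_{r-1}^2$ is $O(\kappa_r+\log^2L)=O_r(\kappa_r)$ for the quantile task, and $O(\kappa_r+\ell^2)$ for the CDF task. In units of $1/(\varepsilon^2\alpha^2)$, refinement therefore costs $O_r(\kappa_r\lambda)$ and $O_r((\kappa_r+\ell^2)(\ell+\lambda))$, respectively.

In the same units, a localization round costs $O(L+gb+g\log(gH/\eta))$. We have $gb\le L+g$ and $g\log(gL)=O(L)$. The cost is therefore $O_r(L+\kappa_r\lambda)$ for the quantile task and $O_r(L+\kappa_r(\ell+\lambda))$ for the CDF task. Summing over the rounds proves the theorem. ∎

## B Proof of Theorem 5 (Matching Lower Bound)

### B.1 Preliminaries

A transcript consists of the public randomness and all messages. Any randomness used by the learner may be regarded as public. Throughout this appendix, $\theta=20\alpha\le1/5$.

We use two standard testing bounds. First, suppose that $A_+,A_-$ are disjoint events with $\mathbb P_\pm(A_\pm)\ge1-\delta$. Then every law $\mathbb H$ satisfies

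$$
\mathrm{KL}(\mathbb H\|\mathbb P_+)+\mathrm{KL}(\mathbb H\|\mathbb P_-)\ge\frac12\log\frac1{4\delta}\ge\frac\lambda6.\tag{3}
$$

Indeed, one of the events has $\mathbb H$-probability at most $1/2$, and data processing bounds the corresponding divergence from below by $\mathrm{KL}(\mathrm{Ber}(1/2)\|\mathrm{Ber}(\delta))$.

Second, by Fano's inequality, identifying a uniform index in $[K]$ with error probability at most $\delta$ requires mutual information at least $(1-\delta)\log K-\log2$.

**Lemma 11.** For each $\varepsilon$-LDP randomizer $Q$, there is a random function $f$ with values in $[-1,1]$ such that, for all $P$ and $P'$,

$$
\mathrm{KL}(QP\|QP')\le11\varepsilon^2\,\mathbb E_f(Pf-P'f)^2 .
$$

*Proof.* Fix a point $x_0$ and draw $y\sim Q(\cdot\mid x_0)$. Let $w(x)=Q(y\mid x)/Q(y\mid x_0)\in[e^{-\varepsilon},e^\varepsilon]$, and let $f=(w-1)/(2\varepsilon)$. Since $\varepsilon\le1$, we have $|f|\le1$. The KL divergence is at most the $\chi^2$ divergence, which is

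$$
\mathbb E\frac{(Pw-P'w)^2}{P'w}\le4e\,\varepsilon^2\,\mathbb E(Pf-P'f)^2 .\qquad∎
$$

**The multiscale pair.** Order $\{0,1,2\}^h$ lexicographically and fix a string $t$. Let $U_j$ be uniform on the strings that begin with $t_1,\dots,t_j$. Let $U_j^\pm$ be uniform on the strings that begin with $t_1,\dots,t_{j-1},t_j\pm1$, where the last digit is taken modulo $3$. For $a\ge0$ and $m\ge1$ with $a+m\le h$, define

$$
\nu^\pm=\frac1m\sum_{j=a+1}^{a+m}U_j^\pm,\qquad\psi=\nu^+-\nu^- .
$$

Call $t$ *good* if each of the digits $0$ and $2$ occurs at most $2m/5$ times among $t_{a+1},\dots,t_{a+m}$. For uniform $t$, this has positive probability for every $m$, and the probability tends to $1$ as $m\to\infty$. It is therefore at least an absolute constant $c_0>0$.

**Lemma 12.** (a) If $t$ is good, then $\nu^+(\{x\le t\})\le2/5$ and $\nu^-(\{x\le t\})\ge3/5$.

(b) If $t$ is uniform and $f$ is any fixed real function, then

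$$
\mathbb E\big[(\psi f)^2\mid t_1,\dots,t_a\big]\le\frac{3}{m^2}\mathrm{Var}_{U_a}(f).
$$

*Proof.* (a) Each $U_j^\pm$ is supported entirely on one side of $t$. The support of $U_j^+$ lies to the left exactly when $t_j=2$. The support of $U_j^-$ lies to the right exactly when $t_j=0$.

(b) The sequence $M_j=U_jf$ is a martingale in the digits of $t$. Given $t_1,\dots,t_{j-1}$, let $y_0,y_1,y_2$ be the three possible values of $M_j$. Their mean is $M_{j-1}$. The variable

$$
\Delta_j=U_j^+f-U_j^-f=y_{t_j+1}-y_{t_j-1}
$$

has conditional mean zero. Its conditional second moment is

$$
\frac13\sum_{c<c'}(y_c-y_{c'})^2=\sum_c(y_c-M_{j-1})^2=3\,\mathbb E\big[(M_j-M_{j-1})^2\mid t_1,\dots,t_{j-1}\big].
$$

The $\Delta_j$ are thus martingale differences, and $\psi f=\frac1m\sum_j\Delta_j$. Conditionally on $t_1,\dots,t_a$, orthogonality gives

$$
\mathbb E(\psi f)^2=\frac3{m^2}\,\mathbb E(M_{a+m}-M_a)^2\le\frac3{m^2}\mathrm{Var}_{U_a}(f).\qquad∎
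$$

### B.2 Quantile Estimation

For a distribution $\nu$ on $\{2,\dots,B-1\}$, let $P[\nu]$ be the sum of $\theta\nu$, an atom of mass $q-\theta/2$ at $1$, and an atom of mass $1-q-\theta/2$ at $B$. This is a distribution because $q\in[10\alpha,1-10\alpha]$.

#### Part 1: The Term $L$

This term is known (Aamand et al., 2025), and we include the short proof. Let $\nu$ be the point mass at a uniform $t\in\{2,\dots,B-1\}$. The only $\alpha$-accurate $q$-quantile of $P[\nu]$ is $t$.

By Lemma 11, the laws of a message under any two values of $t$ have divergence at most $44\varepsilon^2\theta^2$. By convexity and the chain rule, the mutual information between $t$ and the transcript is at most $44n\varepsilon^2\theta^2$. Fano's inequality gives $n=\Omega(L/(\varepsilon^2\alpha^2))$.

#### Part 2: The Term $\kappa_r\lambda$

**Step 1 (Nested Ranges of Scales).** Set

$$
m=\left\lfloor(\log_3(B-2))^{1/(2r-1)}\right\rfloor\ge1,\qquad h_i=m^{2(r-i)-1}\quad(0\le i\le r-1).
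$$

Then $m^2=\Omega(\kappa_r)$ and $3^{h_0}\le B-2$. Embed $\{0,1,2\}^{h_0}$ in $\{2,\dots,B-1\}$, preserving the order.

Draw $t$ uniformly from $\{0,1,2\}^{h_0}$. Independently, draw $J_1,\dots,J_{r-1}$ uniformly from $\{0,\dots,m^2-1\}$. Let $a_0=0$ and $a_i=a_{i-1}+h_iJ_i$. Thus $(a_i,a_i+h_i]$ is a uniformly chosen one of the $m^2$ equal parts of $(a_{i-1},a_{i-1}+h_{i-1}]$, and the last range has length $m$.

Write $\omega=(t,J_1,\dots,J_{r-1})$. Form $\nu^\pm$ with $a=a_{r-1}$, and let $\mathbb P^\omega_\pm$ be the law of the transcript under $P[\nu^\pm]$.

**Step 2 (A Hybrid Experiment).** Let $\mathbb H^\omega$ be the law of the transcript when the users of each round $i<r$ draw their samples from $P[U_{a_i}]$, and those of round $r$ draw from $P[\nu^+]$. Define

$$
R(\omega)=\mathrm{KL}(\mathbb H^\omega\|\mathbb P_+^\omega)+\mathrm{KL}(\mathbb H^\omega\|\mathbb P_-^\omega).
$$

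Suppose that $t$ is good. By Lemma 12(a), $F(t)\le q-2\alpha$ under $P[\nu^+]$, and $F(t)\ge q+2\alpha$ under $P[\nu^-]$. An accurate output exceeds $t$ in the first case and is at most $t$ in the second. By (3), $R(\omega)\ge\lambda/6$, and hence

$$
\mathbb E_\omega R(\omega)\ge c_0\lambda/6.\tag{4}
$$

**Step 3 (Per-User Divergence).** Consider the joint law of $\omega$ and the hybrid transcript. Let $\mathcal G_i$ be generated by the transcript before round $i$, the variables $J_1,\dots,J_{i-1}$, and the digits $t_1,\dots,t_{a_{i-1}}$.

The earlier messages depend on $\omega$ only through these variables and digits, because $a_1\le\dots\le a_{i-1}$. Given $\mathcal G_i$, the remaining coordinates of $\omega$ are therefore still independent and uniform. The users and randomizers of round $i$ are determined by $\mathcal G_i$.

Condition on $\mathcal G_i$, and fix a function $f$ with $|f|\le1$. Let $M_j=U_jf$ and $e_j=\mathbb E(M_j-M_{j-1})^2$ for $j>a_{i-1}$. Then $\sum_je_j\le1$.

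Suppose first that $i<r$, and condition also on $J_i,\dots,J_{r-1}$, which does not change the $e_j$. Every index $j$ appearing in $\nu^\pm$ lies in $(a_i,a_i+h_i]$. Shifting the uniform digit $t_j$ preserves the law of $t$, so $(M_{a_i},U_j^\pm f)$ has the same law as $(M_{a_i},M_j)$. Jensen's inequality gives

$$
\mathbb E(\nu^\pm f-U_{a_i}f)^2\le\frac1m\sum_{j=a+1}^{a+m}\mathbb E(M_j-M_{a_i})^2\le\sum_{j=a_i+1}^{a_i+h_i}e_j .
$$

The $m^2$ values of $J_i$ give disjoint ranges. Averaging over them yields

$$
\mathbb E\big[(\nu^\pm f-U_{a_i}f)^2\mid\mathcal G_i\big]\le1/m^2.\tag{5}
$$

For $i=r$, Lemma 12(b) gives

$$
\mathbb E\big[(\nu^+f-\nu^-f)^2\mid\mathcal G_r\big]\le3/m^2.\tag{6}
$$

**Step 4 (Chain Rule).** Given the past, the messages of a round are independent. The chain rule thus expresses $R(\omega)$ as the expectation, under $\mathbb H^\omega$, of a sum of per-user divergences. Apply Lemma 11 and average over $\omega$.

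By (5), a user in an early round contributes at most $22\varepsilon^2\theta^2/m^2$. By (6), a user in the last round contributes at most $33\varepsilon^2\theta^2/m^2$. Since at most $n$ users speak,

$$
\mathbb E_\omega R(\omega)\le33n\varepsilon^2\theta^2/m^2 .
$$

Together with (4), this gives $n=\Omega(\kappa_r\lambda/(\varepsilon^2\alpha^2))$. ∎

### B.3 CDF Estimation

An $\alpha$-accurate CDF yields an $\alpha$-accurate median: take the first $x$ with $\hat F(x)\ge1/2$, or $B$ if there is none. The terms $L$ and $\kappa_r\lambda$ therefore follow from Appendix B.2.

For $r\ge2$, Young's inequality gives $\kappa_r\ell\le L^{2/3}\ell\le L+\ell^3$. It remains to prove the term $L^2\ell$ for $r=1$ and the term $\ell^2(\ell+\lambda)$ for all $r$. We may assume that $\ell$ exceeds a large absolute constant, since otherwise each of these terms is $O(\kappa_r\lambda)$.

Both proofs use $K$ consecutive blocks at the start of $[B]$, each a copy of $\{0,1,2\}^m$. Given a string $t_k$ in block $k$, let $\nu_k^\pm$ and $\psi_k$ be the measures of Appendix B.1 on that block, with $a=0$ and $h=m$. Put

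$$
\bar\nu_k=\tfrac12(\nu_k^++\nu_k^-),\qquad\Psi_k(x)=\psi_k([1,x]).
$$

We use two facts.

- **(F1)** We have $|\psi_k|\le2\bar\nu_k$ pointwise and $|\Psi_k|\le1$. The function $\Psi_k$ vanishes outside block $k$. If $t_k$ is good, then $\Psi_k(t_k)\le-1/5$.
- **(F2)** For any random functions $f_1,\dots,f_n$ with values in $[-1,1]$, each block has a good $t_k$ with $\sum_i\mathbb E(\psi_kf_i)^2\le3n/(c_0m^2)$.

Fact (F1) follows from the definitions and Lemma 12(a). Fact (F2) follows from Lemma 12(b), because the good strings form at least a fraction $c_0$ of the block.

#### Part 1: The Term $L^2\ell$ for One Round

Take $m=\lfloor\log_3\sqrt B\rfloor$ and $K=\lfloor\min\{\sqrt B,1/(4\theta)\}\rfloor$. Then $K3^m\le B$, $m=\Omega(L)$ and $\log K=\Omega(\ell)$.

Let $f_i$ be the random function that Lemma 11 assigns to user $i$, with $f_i=0$ if the user does not speak. The protocol is non-interactive, so the law of $f_i$ does not depend on the data distribution. Choose the $t_k$ by (F2), and set

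$$
P_0=\frac1K\sum_{k=1}^K\bar\nu_k,\qquad P_k=P_0+\theta\psi_k .
$$

By (F1), these are distributions whose CDFs are pairwise at least $\theta/5=4\alpha$ apart. An accurate output therefore identifies $k$.

By Lemma 11 and (F2), the transcript law under $P_k$ has divergence at most $33n\varepsilon^2\theta^2/(c_0m^2)$ from the transcript law under $P_0$. The same quantity bounds the mutual information with a uniform $k$. Fano's inequality gives $n=\Omega(L^2\ell/(\varepsilon^2\alpha^2))$.

#### Part 2: The Term $\ell^2(\ell+\lambda)$ for Any Number of Rounds

**Step 1 (A Cube of Distributions).** Let $m$ be the largest integer with $9^m\le\min\{B,1/(2\sqrt\theta)\}$. Then $m\ge1$ and $m=\Omega(\ell)$. Take $K=3^m$ blocks, which together cover $[D]$ for $D=9^m$.

Let $\rho=1/(2D)$ and $Z=[-\rho,\rho]^{D-1}$. For $z\in Z$, the function

$$
F_z(x)=x/D+z_x,\qquad z_0=z_D=0,
$$

is the CDF of a distribution $P_z$ on $[D]$. The smaller cube $Z^\circ=[-\rho+\theta,\rho-\theta]^{D-1}$ satisfies

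$$
\frac{\mathrm{vol}(Z^\circ)}{\mathrm{vol}(Z)}\ge1-\frac{D\theta}\rho=1-2\theta D^2\ge\frac12 .
$$

**Step 2 (Perturbations for a Fixed Transcript).** Take as reference measure the law of the transcript when every user holds the value $1$. Under $P_z$, the density of a transcript $y$ is

$$
\Lambda_y(z)=\prod_{i=1}^nP_zw_i .
$$

Here $w_i(x)\in[e^{-\varepsilon},e^\varepsilon]$ is the ratio of the probabilities of user $i$'s message given $x$ and given $1$. For a user who does not speak, $w_i=1$.

Fix $y$, and write $w_i=1+2\varepsilon f_i$ with $|f_i|\le1$. Choose good strings $t_k$ for these functions by (F2). Let $v_k=\theta(\Psi_k(1),\dots,\Psi_k(D-1))$. For $z\in Z^\circ$, we have $z\pm v_k\in Z$ and $P_{z\pm v_k}=P_z\pm\theta\psi_k$. Hence

$$
\frac{\Lambda_y(z+v_k)\Lambda_y(z-v_k)}{\Lambda_y(z)^2}=\prod_{i=1}^n(1-s_i^2),\qquad s_i=\frac{2\varepsilon\theta\,\psi_kf_i}{P_zw_i}.
$$

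Since $\theta\le1/(4D^2)\le1/324$, we have $|s_i|\le4e\theta\le1/2$, and so $1-s_i^2\ge e^{-2s_i^2}$. By (F2),

$$
\sum_is_i^2\le\Gamma:=\frac{12e^2n\varepsilon^2\theta^2}{c_0m^2}.
$$

The arithmetic–geometric mean inequality now gives

$$
\Lambda_y(z+v_k)+\Lambda_y(z-v_k)\ge2e^{-\Gamma}\Lambda_y(z).\tag{7}
$$

**Step 3 (Volume Comparison).** Let $S_y$ be the set of $z\in Z^\circ$ for which the output on transcript $y$ is $\alpha$-accurate. Let $T_y$ be the set of $z\in Z$ for which it is not.

By (F1), the vectors $0,\pm v_1,\dots,\pm v_K$ are pairwise at least $4\alpha$ apart in the supremum norm. Any two parameters for which the output is accurate are at most $2\alpha$ apart. The $2K$ translates $S_y\pm v_k$ are therefore disjoint subsets of $T_y$. By (7),

$$
\int_{T_y}\Lambda_y(z)\,dz\ge2Ke^{-\Gamma}\int_{S_y}\Lambda_y(z)\,dz .
$$

This inequality holds for every $y$ and no longer involves the $v_k$. Integrating over $y$ and using the PAC guarantee at each $z$ gives

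$$
\delta\,\mathrm{vol}(Z)\ge2Ke^{-\Gamma}(1-\delta)\,\mathrm{vol}(Z^\circ).
$$

Thus $\Gamma\ge\log(K(1-\delta)/\delta)=\Omega(\ell+\lambda)$. It follows that $n=\Omega(\ell^2(\ell+\lambda)/(\varepsilon^2\alpha^2))$, which completes the proof of Theorem 5. ∎

## C Proofs for Section 4

The lower bounds below use the blocks of Appendix B.3 with $m=\lfloor\log_3\sqrt B\rfloor=\Omega(L)$. In each case, a single block gives the term involving $\lambda$ through (3), and many blocks give the term involving $\ell$ through Fano's inequality. As before, the latter is needed only when $\ell$ is large.

### C.1 Proof of Theorem 7 (Agnostic Learning)

**Upper bound.** Encode the example $(x,y)$ as $x+By\in[2B]$, and let $F$ be the resulting CDF. The threshold $\mathbf 1\{x>s\}$ has error $F(B+s)-F(s)$. Estimate $F$ to accuracy $\alpha/4$ by Theorem 3, and minimize the estimated error over $s$. Every error is estimated to within $\alpha/2$, so the excess error is at most $\alpha$.

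**Lower bound.** Let $\theta=20\alpha$ and $K\le\min\{\sqrt B,1/(4\theta)\}$. Define

$$
P_0(x,y)=\frac1{2K}\sum_k\bar\nu_k(x),\qquad P_k^\pm(x,y)=P_0(x,y)\pm\theta(2y-1)\psi_k(x).
$$

These are distributions by (F1). Choose the $t_k$ by applying (F2) to the functions $(f_i(\cdot,1)-f_i(\cdot,0))/2$. By Lemma 11, the transcript laws of any two of these distributions have divergence $O(n\varepsilon^2\alpha^2/m^2)$.

Under $P_k^\pm$, a classifier $\varphi$ has error $\frac12\pm A_k(\varphi)$, where $A_k(\varphi)=2\theta\,\psi_k(\{\varphi=0\})$. For the threshold at $s$, we have $A_k=2\theta\Psi_k(s)$. This is at most $-8\alpha$ at $s=t_k$, and it is zero outside block $k$.

Take $K=1$. Success under $P_1^+$ requires $A_1(\varphi)\le-7\alpha$. Success under $P_1^-$ requires $A_1(\varphi)\ge-\alpha$, because the threshold at $0$ has error $1/2$. These events are disjoint, so (3) gives $n=\Omega(L^2\lambda/(\varepsilon^2\alpha^2))$ for every learner.

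Now take $K$ as large as allowed. Under $P_k^+$, a successful proper learner outputs a threshold in block $k$, and so identifies $k$. Fano's inequality gives $n=\Omega(L^2\ell/(\varepsilon^2\alpha^2))$. ∎

### C.2 Proof of Theorem 8 (Multivariate CDF)

**Upper bound.** Let $\beta=\alpha/(6p)$. For each coordinate, use a separate group of users to find $\beta$-accurate marginal quantiles at all levels $k\beta$, with failure probability $\delta/(2p)$. By Lemma 10, this takes $O_p(L^2(\ell+\lambda)/(\varepsilon^2\alpha^2))$ users.

These quantiles and the point $0$ form a grid in each coordinate. The logarithm of the size of the product grid is $O_p(\ell)$. The function $\hat F$ in (2) is unchanged when its argument is rounded down to the grid, so this rounding changes each marginal CDF by at most $3\beta$. Rounding all coordinates down therefore changes the joint CDF by at most $3p\beta=\alpha/2$.

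In the same round, assign $N$ further users to each tuple of depths in $\{0,\dots,L\}^p$, and run a frequency oracle on the corresponding partition into dyadic boxes. Every box $\prod_j[1,x_j]$ is a disjoint union of dyadic boxes, with at most one from each partition. The sum of their estimates has sub-Gaussian error with variance proxy at most $9(L+1)^p/(\varepsilon^2N)$.

These errors are independent of the grid. A union bound shows that $N=O_p(L^p(\ell+\lambda)/(\varepsilon^2\alpha^2))$ makes them at most $\alpha/2$ at all grid points with probability at least $1-\delta/2$. For each $x$, output the estimate at the grid point obtained by rounding $x$ down. There are $(L+1)^p$ groups, which gives the claimed bound.

**Lower bound.** Let $\theta=4\cdot5^p\alpha$ and $K\le\min\{\sqrt B,2^{-p}/\theta\}$. The assumption on $\alpha$ allows $K=1$.

For each $k$, choose $p$ strings in block $k$. Let $\psi_k^\otimes$ and $\bar\nu_k^\otimes$ be the products of the corresponding one-dimensional measures. By Lemma 12(b), the linear map sending $f$ to the function $t\mapsto\psi f$ has norm at most $\sqrt3/m$ on $L^2$ of the uniform distribution on a block. Its $p$-fold tensor power has norm at most $(\sqrt3/m)^p$. As in (F2), we can therefore choose all $p$ strings to be good with

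$$
\sum_i\mathbb E(\psi_k^\otimes f_i)^2\le n\left(\frac3{c_0m^2}\right)^p .
$$

Set $P_0=\frac1K\sum_k\bar\nu_k^\otimes$ and $P_k=P_0+\theta\psi_k^\otimes$. These are distributions because $|\psi_k^\otimes|\le2^p\bar\nu_k^\otimes$.

The CDF of $\psi_k^\otimes$ vanishes unless every coordinate lies in block $k$, and it has absolute value at least $5^{-p}$ at the chosen strings. The CDFs of $P_0,\dots,P_K$ are thus pairwise at least $4\alpha$ apart. By Lemma 11, the transcript law under each $P_k$ has divergence $O_p(n\varepsilon^2\alpha^2/m^{2p})$ from that under $P_0$. Applying (3) with $K=1$, and Fano's inequality with the largest allowed $K$, proves the claim. ∎

### C.3 Proof of Theorem 9 (One-Bit Messages)

The upper bounds are those of Theorem 3 with $r=1$ and $\varepsilon=1$.

For the lower bounds, let $\theta=20\alpha$, and let $U$ be uniform on the union of the $K$ blocks. A one-bit channel sends $1$ with some probability $f(x)\in[0,1]$. If $P'\ge U/4$ pointwise and $P-P'=\pm\theta\psi_k$, the divergence between the two message laws is at most

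$$
\frac{\theta^2(\psi_kf)^2}{P'f\,(1-P'f)}\le\frac{16\theta^2(\psi_kf)^2}{Uf\,(1-Uf)}\le\frac{16\theta^2(\psi_kf)^2}{\mathrm{Var}_U(f)} .
$$

If $\mathrm{Var}_U(f)=0$, then $\psi_kf=0$ and the divergence is zero.

The average over $k$ of the variance of $f$ within block $k$ is at most $\mathrm{Var}_U(f)$. By Lemma 12(b), the last expression therefore has mean at most $48\theta^2/m^2$ over uniform $k$ and $t_k$. Summing over the users and averaging over the public randomness, we can choose good strings $t_k$ for which the transcript divergence, averaged over $k$, is at most $48n\theta^2/(c_0m^2)$.

For the median, take one block, placed inside $\{2,\dots,B-1\}$. Let $P_\pm$ be the sum of $U/4+\theta\nu_1^\pm$ and atoms at $1$ and $B$ with respective masses

$$
\frac{1-\theta}2-\frac{U(\{x\le t_1\})}4\qquad\text{and}\qquad\frac{1-\theta}2-\frac{U(\{x>t_1\})}4 .
$$

Both masses are positive. We have $F(t_1)\le\frac12-2\alpha$ under $P_+$ and $F(t_1)\ge\frac12+2\alpha$ under $P_-$. Thus (3) gives $n=\Omega(L^2\lambda/\alpha^2)$, and this bound also applies to the CDF.

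For the remaining term, take $K=\lfloor\min\{\sqrt B,1/(4\theta)\}\rfloor$ and

$$
P_0=\frac U2+\frac1{2K}\sum_k\bar\nu_k,\qquad P_k=P_0+\theta\psi_k .
$$

By (F1), these are distributions whose CDFs are pairwise at least $4\alpha$ apart. Fano's inequality gives $n=\Omega(L^2\ell/\alpha^2)$. ∎
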